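\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Global Stability of Consensus Provision in Sharded Blockchains: A Sharp Large-Population Threshold for Time-Varying Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ni, Wang, Kim, Wang and Niyato modeled the choice of $N$ processors among $M$ sharded blockchains by replicator dynamics, and proved that only one equilibrium can be asymptotically stable. When payoffs are observed instantly, its global stability follows from the theory of potential games. In this paper, the payoff of chain $i$ is observed with an arbitrary time-varying delay of at most $d_i$. We first prove global asymptotic stability under an explicit delay bound, for all parameters of the model. We then find the sharp threshold for fixed $M$ and $N\to\infty$, under a regularity condition on the proof-of-work cost. Suppose that $d_i/\log N\to\delta_i$, let $\Delta_i$ be the limiting payoff premium of an empty chain over a crowded one, and put $a_i=(\delta_i\Delta_i-1)^+$. For large $N$, the equilibrium is globally asymptotically stable if $\sum_i a_i-\max_i a_i<1$. If this quantity exceeds $1$, some admissible delays move almost the whole population from chain to chain forever, although the equilibrium remains locally asymptotically stable. For two chains, or for chains with equal premiums, a single constant delay attains the threshold for a common delay bound.
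\end{abstract}

\begin{IEEEkeywords}
Permissionless blockchains, sharding, evolutionary game, time delay, global stability
\end{IEEEkeywords}

\section{Introduction}
Sharding protocols such as ELASTICO~\cite{Luu} let the throughput of a permissionless blockchain grow with the number of its processors. When several such blockchains offer different fees, they compete for the same processors, and the service of each depends on whether the population settles. Ni \emph{et al.}~\cite{Ni} described this competition by replicator dynamics. Their main theorem~\cite[Theorem 4]{Ni} excludes asymptotic stability for every equilibrium but one, which we denote by $\bm x^*$. They checked the stability of $\bm x^*$ numerically in an example.

Their game has a strictly concave potential. Hence, the local stability of $\bm x^*$ follows from Sandholm~\cite{Sandholm}, and convergence from every interior state follows from Zino, Como and Fagnani~\cite[Theorem 6]{Zino}. These results assume that current payoffs are known. However, a sharded blockchain proceeds in epochs, whose lengths differ between chains and change with their populations. The processors therefore act on information of unequal and varying age.

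Delays are known to affect evolutionary stability. For two strategies and linear payoffs, Tao and Wang~\cite{Tao} found the constant delay at which local stability is lost. For a discrete-time version, Alboszta and Mi\k{e}kisz~\cite{Alboszta} proved convergence for small delays and oscillation for large ones. Obando, Poveda and Quijano~\cite{Obando} gave stability bounds for delayed replicator dynamics, and Park and Leonard~\cite{Park} designed a different learning rule for delayed payoffs. Closest to our setting, Fischer and V\"ocking~\cite{Fischer} proved global convergence in routing games with periodically updated information. Their bound on the update period is inversely proportional to the largest slope of the costs. To our knowledge, these works do not determine the boundary of global stability for many strategies with unequal, time-varying delays.

In this paper, we first extend the global stability of $\bm x^*$ to such delays, with an explicit bound that holds for all parameters (Theorem~\ref{t:all}). Our main result, Theorem~\ref{t:main}, then locates the boundary for a fixed number of chains and a large population. It applies to decreasing payoffs that satisfy three assumptions, (A1)--(A3), which we verify for two scalings of the model in~\cite{Ni}. Let $\Delta_1\geq\dots\geq\Delta_M$ be the limiting premiums of empty chains over crowded ones. Under these assumptions, the supremum of the common delay bounds that guarantee global stability is
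\begin{equation}\label{e:intro}
\Big(\min_{2\leq m\leq M}\frac{m}{\Delta_2+\dots+\Delta_m}+o(1)\Big)\log N .
\end{equation}
For comparison, fix the normalized rewards and costs of~\cite{Ni} and let the operator's share $\tau$ tend to zero. A largest-slope condition then permits delays of order $\tau^2$, whereas the true margin has order $\tau\log(1/\tau)$. Local stability persists for delays of order one, so linearization does not detect this margin.

The proof of Theorem~\ref{t:all} combines standard tools: the congestion potential~\cite{Sandholm}, square-root coordinates on the simplex~\cite{Akin}, and a Lyapunov--Krasovskii estimate~\cite{Hale}. Approximating steep delayed feedback by a step function, as we do to construct oscillations, is also a known device (see, e.g.,~\cite{Walther}). The new ingredients are a count of how much the other chains can dilute a given chain, and a construction that attains this count.

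\section{Preliminaries of Sharded Blockchains}
We recall the description of ELASTICO in~\cite{Ni}. On a chain with $n$ processors and committees of size $c$, each processor solves on average $f(n)$ proof-of-work puzzles per epoch. The function $f$ is increasing and continuously differentiable, with $f(0)=0$. One puzzle takes time $T$ and costs $\varsigma$. Agreement takes time $g(c)$, so an epoch lasts $Tf(n)+g(c)$. Chain $i$ collects fees at rate $\mu_ir_i$. They are shared between its processors and an operator of weight $\tilde\tau$. All these constants are positive.

Filling the committees is a coupon collector problem, for which $f(n)\sim(\log n)/c$~\cite{Newman}. Thus, an epoch of a crowded chain has length of order $\log N$, the same order as \eqref{e:intro}. All logarithms are natural, and $a^+=\max\{a,0\}$.

\section{System Model and Problem Formulation}
\subsection{Payoff Functions}
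There are $N$ processors and $M\geq2$ chains. The state space is $\mathcal X=\{\bm x\in\mathbb R_+^M:\sum_ix_i=1\}$. In~\cite{Ni}, the payoff on chain $i$ is
\begin{equation}\label{e:pay}
u_i(x_i)=\frac{\alpha_i}{x_i+\tau}-h(x_i),
\end{equation}
where $\alpha_i=\mu_ir_i/N$, $\alpha_1\geq\dots\geq\alpha_M>0$, $\tau=\tilde\tau/N$, and $h(x)=\varsigma f(Nx)/(Tf(Nx)+g(c))$. The function $h$ is increasing and continuously differentiable, with $h(0)=0$. Unless \eqref{e:pay} is specified, $u_i$ may be any strictly decreasing, continuously differentiable function on $[0,1]$.

\subsection{Dynamical System Formulation}
Fix delay bounds $d_i\geq0$ and let $d=\max_id_i$. A \emph{trajectory} is a continuous map $\bm x:[-d,\infty)\to\mathcal X$ that is Lipschitz on $[0,\infty)$ and satisfies, for almost every $t\geq0$,
\begin{equation}\label{e:dyn}
\dot x_i=x_i(\hat u_i-\bar u),\qquad \bar u=\sum_jx_j\hat u_j .
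\end{equation}
Here, the \emph{reports} $\hat u_i$ are any measurable functions with
\begin{equation}\label{e:rep}
\hat u_i(t)\in\{u_i(x_i(s)):t-d_i\leq s\leq t\}.
\end{equation}
This includes constant delays as in~\cite{Tao}, state-dependent delays, and reports refreshed at asynchronous epochs. For $d=0$ it is the system of~\cite{Ni}. The restriction of $\bm x$ to $[-d,0]$ is its \emph{history}. The support of $\bm x(t)$ is the same for all $t\geq0$.

An \emph{equilibrium} is a state at which all chains in the support have equal payoffs. The potential
\[
\Phi(\bm x)=\sum_i\int_0^{x_i}u_i(s)\,ds
\]
is strictly concave. Let $\bm x^*$ be its maximizer on $\mathcal X$. There is a number $u^*$ such that
\begin{equation}\label{e:kkt}
u_i(x_i^*)\leq u^*,\quad\text{with equality if }x_i^*>0 .
\end{equation}
A trajectory is \emph{eligible} if $x_i(0)>0$ whenever $x_i^*>0$. No other trajectory can converge to $\bm x^*$.

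An equilibrium is \emph{stable} if, for each of its neighborhoods, all trajectories whose histories are sufficiently close to the equilibrium stay in that neighborhood. It is \emph{locally asymptotically stable} if, in addition, all trajectories with sufficiently close histories converge to it. We call $\bm x^*$ \emph{globally asymptotically stable} if it is stable and every eligible trajectory converges to it. These notions refer to all reports allowed by \eqref{e:rep}.

\subsection{Large Populations}
For the asymptotic results, $M$ is fixed, $N\to\infty$, and the payoffs depend on $N$. Adding a common constant to the payoffs does not change \eqref{e:dyn}, so we normalize them by $\min_iu_i(1)=0$. In particular, all reports are nonnegative. We assume the following.
\begin{itemize}
\item[(A1)] There are constants $\Delta_i>0$ such that $u_i(0)\to\Delta_i$ and $u_i(N^{-1-\epsilon})\to\Delta_i$ for every $\epsilon>0$.
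\item[(A2)] For every $\epsilon\in(0,1)$,
\[
\omega_\epsilon:=\max_i\max_{N^{\epsilon-1}\leq x\leq1}x|u_i'(x)|=o(1/\log N).
\]
\item[(A3)] There is $\gamma\in(0,1/e]$ such that, for each fixed $x\in(0,1]$ and all large $N$, $u_i(\gamma x)\geq u_j(x)$ for all $i,j$.
\end{itemize}

\begin{lemma}\label{l:reg}
After normalization, the payoffs \eqref{e:pay} satisfy (A1)--(A3) in each of the following regimes.
\begin{enumerate}
\item The protocol parameters $\mu_ir_i,\tilde\tau,\varsigma,T,g(c),f$ are fixed, $f(n)\to\infty$, and $nf'(n)\log n/f(n)^2\to0$. Then $\Delta_i=\mu_ir_i/\tilde\tau+\varsigma/T$.
\item The numbers $\alpha_i$ and the function $h$ are fixed, $\tau=1/N$, and time is measured in units of $\tau$. Then $\Delta_i=\alpha_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
In regime 1, the payoff before normalization is $U_i(Nx)$, where
\[
U_i(n)=\frac{\mu_ir_i}{n+\tilde\tau}-\frac{\varsigma f(n)}{Tf(n)+g(c)} .
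\]
This function is continuous at $0$ and tends to $-\varsigma/T$, which gives (A1). Moreover,
\[
n|U_i'(n)|\leq\frac{\mu_ir_i}{n}+\frac{\varsigma g(c)\,nf'(n)}{T^2f(n)^2}=o(1/\log n).
\]
Taking $n\geq N^\epsilon$ gives (A2).

In regime 2, the change of time turns the payoff into $\alpha_i/(Nx+1)-h(x)/N$. This gives (A1) and $\omega_\epsilon=O(N^{-\epsilon})$.

In both regimes, take $\gamma=\alpha_M/(3\alpha_1)$. Once $\tau\leq2\gamma x$, we have $\alpha_i/(\gamma x+\tau)\geq\alpha_1/x$. Since $h(\gamma x)\leq h(x)$, (A3) follows.
\end{proof}

The condition in regime 1 holds, for instance, if $f$ is eventually concave and $f(n)\sim(\log n)/c$. Indeed, then $nf'(n)\leq2(f(n)-f(n/2))=o(\log n)$.

We will use one consequence of the assumptions repeatedly. Put $W(x)=\log(1/(\gamma x))$, which is at least $1$ on $(0,1]$. For large $N$,
\begin{equation}\label{e:W}
0\leq u_j(x)\leq\omega_\epsilon W(x),\qquad N^{\epsilon-1}\leq x\leq1 .
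\end{equation}
To see this, choose $k$ with $u_k(1)=0$. Then $u_j(1)\leq u_k(\gamma)\leq\omega_\epsilon\log(1/\gamma)$, while $u_j(x)-u_j(1)\leq\omega_\epsilon\log(1/x)$.

\section{Analysis of the Game}
\subsection{The Equilibria}
We start with the known description of the equilibria, in a form that allows delays.

\begin{lemma}\label{l:eq}
There are finitely many equilibria. Every equilibrium $\bm p\neq\bm x^*$ has a neighborhood in which no eligible trajectory stays for all large $t$. In particular, $\bm p$ is unstable for all delay bounds. For the payoffs \eqref{e:pay}, $\bm x^*$ is the equilibrium singled out in~\cite[Theorem 4]{Ni}.
\end{lemma}
\begin{proof}
Suppose that two distinct equilibria have the same support. Each exceeds the other in some coordinate, so each has a smaller common payoff than the other. This is impossible, and finiteness follows.

Let $\bm p\neq\bm x^*$ have common payoff $u'$. Choose $j,k$ with $p_j>x_j^*$ and $p_k<x_k^*$. By \eqref{e:kkt},
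\[
u'=u_j(p_j)<u^*<u_k(p_k).
\]
Hence, $p_k=0<x_k^*$ and $u_k(0)>u'$. If an eligible trajectory stayed close to $\bm p$, then $\hat u_k-\bar u$ would eventually exceed a positive constant, and $x_k$ would be unbounded.

For \eqref{e:pay}, the support of $\bm x^*$ is $\{i:\alpha_i/\tau>u^*\}=\{1,\dots,w\}$ for some $w$. We have just shown that the support of no other equilibrium contains this set. Thus, $w$ is the largest integer for which $\{1,\dots,w\}$ supports an equilibrium. This is the integer $w^*$ of~\cite{Ni}.
\end{proof}

\subsection{Asymptotic Stability for Arbitrary Parameters}
For an interval $I\subseteq[0,1]$ of positive length, define
\[
\Gamma_i(I)=\sup_{x\neq x'\in I}\frac{\sqrt x\,|u_i(x)-u_i(x')|}{2|\sqrt x-\sqrt{x'}|}.
\]
By the mean value theorem, the quotient equals
\begin{equation}\label{e:mvt}
\tfrac12\sqrt x\,(\sqrt x+\sqrt{x'})\,|u_i'(\xi)|
\end{equation}
for some $\xi\in I$. In particular, $\Gamma_i(I)\leq\sup_I|u_i'|$.

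\begin{lemma}\label{l:en}
For each $i$, let the interval $I_i$ be a neighborhood of $x_i^*$ in $[0,1]$ with $d_i\Gamma_i(I_i)<1$. Then $\bm x^*$ is locally asymptotically stable, and every eligible trajectory that eventually stays in $\prod_iI_i$ converges to $\bm x^*$.
\end{lemma}
\begin{proof}
Write $\Gamma_i=\Gamma_i(I_i)$ and $q_i=\sqrt{x_i}(\hat u_i-\bar u)$. Then $q_i=2\frac{d}{dt}\sqrt{x_i}$, $\dot x_i=\sqrt{x_i}q_i$, and $\sum_i\dot x_i\hat u_i=\sum_iq_i^2$. Suppose that $\bm x\in\prod_iI_i$ on $[t_0-d,t_1]$, where $t_1\geq t_0\geq d$. For almost every $t\in[t_0,t_1]$,
\begin{align*}
\frac{d}{dt}\Phi(\bm x)&=\sum_iq_i^2+\sum_iq_i\sqrt{x_i}\,(u_i(x_i)-\hat u_i)\\
&\geq\sum_i\Big(q_i(t)^2-\Gamma_i\int_{t-d_i}^t|q_i(t)q_i(s)|\,ds\Big).
\end{align*}
We use $2|q_i(t)q_i(s)|\leq q_i(t)^2+q_i(s)^2$ and integrate. This gives
\begin{multline}\label{e:en}
\Phi(\bm x(t_1))-\Phi(\bm x(t_0))\\
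\geq\sum_i(1-d_i\Gamma_i)\int_{t_0}^{t_1}q_i^2-\frac12\sum_i\int_{t_0-d}^{t_0}q_i^2 .
\end{multline}

Consider an eligible trajectory that eventually stays in $\prod_iI_i$. By \eqref{e:en}, every $q_i$ is square integrable. Hence, the variation of $\bm x$ on $[t-d,t+1]$ tends to zero. If $\bm x(t_n)\to\bm p$ and $t_n\to\infty$, then
\[
\sum_ip_i\Big(u_i(p_i)-\sum_jp_ju_j(p_j)\Big)^2=\lim_n\sum_i\int_{t_n}^{t_n+1}\!q_i^2=0 .
\]
Thus, every limit point is an equilibrium. The limit set is connected, so by Lemma~\ref{l:eq} it equals $\{\bm x^*\}$.

Now suppose that the history lies within $\zeta$ of $\bm x^*$. The right side of \eqref{e:dyn} is Lipschitz in the state and the reports, and vanishes at their equilibrium values. Gr\"onwall's inequality gives $|\bm x-\bm x^*|=O(\zeta)$ on $[-d,d]$, and so $q_i^2=O(\zeta)$ on $[0,d]$. By \eqref{e:en} with $t_0=d$, we have $\Phi(\bm x(t))\geq\Phi(\bm x^*)-O(\zeta)$ as long as the trajectory stays in $\prod_iI_i$. The maximizer is unique, so for small $\zeta$ the trajectory cannot leave a prescribed small ball around $\bm x^*$. It is also eligible, and therefore converges.
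\end{proof}

\begin{theorem}\label{t:all}
For the payoffs \eqref{e:pay}, $\bm x^*$ is globally asymptotically stable if
\[
d_i\Big(\frac{\alpha_i}{2\tau}+\max_{[0,1]}h'\Big)<1,\qquad i=1,\dots,M .
\]
It is locally asymptotically stable if $d_ix_i^*|u_i'(x_i^*)|<1$ for all $i$.
\end{theorem}
\begin{proof}
Both $\sqrt{\tau x}$ and $\sqrt\tau(\sqrt x+\sqrt{x'})$ are at most $\sqrt{(x+\tau)(x'+\tau)}$, the latter by the Cauchy--Schwarz inequality. Hence, the first term of \eqref{e:pay} contributes
\[
\frac{\alpha_i\sqrt x(\sqrt x+\sqrt{x'})}{2(x+\tau)(x'+\tau)}\leq\frac{\alpha_i}{2\tau}
\]
to the quotient defining $\Gamma_i([0,1])$. The second term contributes at most $\max h'$. Also, by \eqref{e:mvt}, $\Gamma_i(I)\to x_i^*|u_i'(x_i^*)|$ as $I$ shrinks to $x_i^*$. Both claims follow from Lemma~\ref{l:en}.
\end{proof}

\begin{remark}
Theorem~\ref{t:all} includes degenerate boundary equilibria. For example, if $M=2$ and $\alpha_2/\tau=\alpha_1/(1+\tau)-h(1)$, then $\bm x^*=[1,0]^\top$ is asymptotically stable, although its transversal eigenvalue is zero. Thus, the hypothesis $\lambda_k\geq0$ in the instability criterion~\cite[Theorem 3]{Ni} should read $\lambda_k>0$.
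\end{remark}

\subsection{Convergence Below the Threshold}
In the rest of this section, we assume (A1)--(A3) and
\begin{equation}\label{e:delta}
d_i/\log N\to\delta_i\in[0,\infty),\qquad i=1,\dots,M .
\end{equation}
We define
\begin{equation}\label{e:R}
a_i=(\delta_i\Delta_i-1)^+,\qquad R=\min_i\sum_{j\neq i}a_j .
\end{equation}

These quantities have a simple interpretation. A nearly empty chain can advertise the premium $\Delta_i$ for time $d_i$, which multiplies its relative size by about $N^{\delta_i\Delta_i}$. A factor $N$ brings it level with the largest chain, and the remaining factor $N^{a_i}$ dilutes the others. It can do this again only after the others have diluted it by a factor of about $N$. We now make this count precise.

Fix $\epsilon\in(0,1)$ and put
\begin{gather*}
\theta=N^{\epsilon-1},\quad \Lambda=W(\theta),\quad \rho=d\,\omega_\epsilon,\\
\eta=\frac{\gamma^2}{2M^2},\quad\eta_0=\frac{\eta}{eM},\\
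B=\max_ju_j(\gamma/M^2),\quad\beta=\min_iu_i(\eta)-B .
\end{gather*}
By (A2), $\rho\to0$, and by \eqref{e:W}, $dB\to0$. By (A3), $u_i(\eta)>u_i(\gamma^2/M^2)\geq B$. Hence, for large $N$,
\begin{equation}\label{e:large}
\theta<\eta_0,\quad\rho<\eta_0<\tfrac14,\quad dB\leq1,\quad\beta>0 .
\end{equation}

Some $j$ has $x_j^*\geq1/M$. For every $i$, (A3) and \eqref{e:kkt} give $u_i(\gamma/M)\geq u_j(1/M)\geq u^*\geq u_i(x_i^*)$. Together with \eqref{e:mvt}, this shows that
\begin{equation}\label{e:box}
x_i^*\geq\gamma/M>\eta_0,\qquad d_i\Gamma_i([\eta_0,1])\leq\rho/\eta_0<1 .
\end{equation}
Thus, Lemma~\ref{l:en} applies with $I_i=[\eta_0,1]$, whatever the value of $R$.

Fix such a large $N$ and an eligible trajectory. All its coordinates are positive for $t\geq0$. The \emph{leader} $J(t)$ is the smallest index that maximizes $x_j(t)$, so $x_J\geq1/M$. For an interval $E\subseteq[0,\infty)$, define
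\[
S_j(E)=\int_E\mathbf 1\{J(t)=j\}\,(\hat u_j(t)-B)^+\,dt,
\]
and let $S=\sum_jS_j$. The next lemma shows that a small chain can shrink substantially only when $S$ is large.

\begin{lemma}\label{l:fall}
If $x_i\leq\eta$ on $[s,t]\subset[0,\infty)$, then
\[
\log\frac{x_i(s)}{x_i(t)}\leq S([s,t])+\log M+1-\beta(t-s-d)^+ .
\]
\end{lemma}
\begin{proof}
The function $\log(x_J/x_i)=\max_j\log(x_j/x_i)$ is Lipschitz. Almost everywhere, its derivative is
\[
\hat u_J-\hat u_i\leq(\hat u_J-B)^++B-\hat u_i .
\]
We have $\hat u_i\geq0$ at all times, and $\hat u_i\geq B+\beta$ on $[s+d,t]$. The claim follows by integration, using $dB\leq1$ and $1/M\leq x_J\leq1$.
\end{proof}

Next, we bound the contribution of one chain during an excursion above $\theta$. The bound does not depend on the length of the excursion.

\begin{lemma}\label{l:surge}
Suppose that $x_j\geq\theta$ on $[s,s']\subset[0,\infty)$.
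\begin{enumerate}
\item The integrand of $S_j$ vanishes at every $t\in[s,s']$ with $t\geq s+d_j(1+\log_2\Lambda)$.
\item If $x_j(s)=\theta$, then $S_j([s,s'])\leq Q_j$, where
\[
Q_j=\Big(d_ju_j(0)-\log\frac1{M\theta}\Big)^++2\rho\Lambda .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
If $d_j=0$, the integrand vanishes identically, since $u_j(1/M)\leq B$. Let $d_j>0$. Since $\bar u\geq0$,
\begin{equation}\label{e:grow}
\frac{d}{dt}\log x_j\leq\hat u_j .
\end{equation}

Suppose that the integrand is positive at a time $t\leq s'$ with $s+md_j\leq t<s+(m+1)d_j$, where $m\geq1$ is an integer. For $0\leq n\leq m$, let $D_n$ be the maximum of $W(x_j)$ on $[t-nd_j,t]$. Then $D_n\leq\Lambda$. We have $x_j(t)\geq1/M$, while the report at time $t$ comes from a share below $\gamma/M^2$. Hence,
\[
D_1>W(\gamma/M^2)=2W(1/M)\geq2D_0\geq2 .
\]
For $1\leq n<m$, the reports used on $[t-nd_j,t-(n-1)d_j]$ come from $[t-(n+1)d_j,t]$. By \eqref{e:W}, they are at most $\omega_\epsilon D_{n+1}$. Integrating \eqref{e:grow} gives
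\[
D_n\leq D_{n-1}+\rho D_{n+1}.
\]
Since $\rho\leq1/4$, the inequality $D_n>2D_{n-1}$ implies $D_{n+1}\geq4(D_n-D_{n-1})>2D_n$. By induction, $2^{m-1}D_1\leq\Lambda$. In particular, $2^m<\Lambda$, which proves 1).

We also obtain $d_j\hat u_j(t)\leq\rho D_1\leq2^{1-m}\rho\Lambda$. Summing over $m\geq1$, the times after $s+d_j$ contribute at most $2\rho\Lambda$ to $S_j([s,s'])$.

On $[s,s+d_j]$, the integral of $\hat u_j$ is at most $d_ju_j(0)$. If $x_j(s)=\theta$, then by \eqref{e:grow} this integral must reach $\log(1/(M\theta))$ before $j$ can become the leader. This proves 2).
\end{proof}

\begin{proposition}\label{p:conv}
If $R<1$, then $\bm x^*$ is globally asymptotically stable for all large $N$.
\end{proposition}
\begin{proof}
Choose $\epsilon$ with $R+M\epsilon<1$, and put $G=\log(\eta/(M\theta))-1$. We have
\[
\frac{G}{\log N}\to1-\epsilon,\quad
\frac{Q_j}{\log N}\to(\delta_j\Delta_j-1+\epsilon)^+\leq a_j+\epsilon .
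\]
Hence, for large $N$, independently of the trajectory,
\begin{equation}\label{e:budget}
\sum_jQ_j-\max_jQ_j<G .
\end{equation}

A \emph{collapse} of chain $i$ is an interval $[s,t]\subset[0,\infty)$ with $x_i(s)=\eta$, $x_i(t)=\theta$, and $\theta<x_i<\eta$ in between. By Lemma~\ref{l:fall}, every collapse $E$ has $S(E)\geq G$. Since $\bm x$ is Lipschitz, a bounded interval contains only finitely many collapses.

Suppose that chain $j$ has finitely many collapses. After the last one, either it stays below $\eta$ and never leads, or it reaches $\eta$ and then stays above $\theta$. The same alternative holds from time $0$ if it has no collapse. By Lemma~\ref{l:surge}, the integrand of $S_j$ eventually vanishes in both cases.

Let $\mathcal I$ be the set of chains with infinitely many collapses, and suppose that $\mathcal I\neq\emptyset$. Choose $t_0$ so that $S_j([t_0,\infty))=0$ for $j\notin\mathcal I$, and every chain in $\mathcal I$ has completed a collapse before $t_0$. Let $i$ maximize $Q_i$ over $\mathcal I$, and take a collapse $E_0$ of $i$ after $t_0$. Among the collapses of all chains that are contained in $E_0$, let $E$ be a shortest one. Since $x_i\leq\eta$ on $E_0$, we have $S_i(E)=0$.

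Consider $j\in\mathcal I$ with $S_j(E)>0$. Let $t_1$ and $t_2$ be the first and last times in $E$ at which $x_j\geq1/M$. Then $x_j>\theta$ on $[t_1,t_2]$, since otherwise $E$ would contain a shorter collapse of $j$. Let $s$ be the last time before $t_1$ at which $x_j=\theta$. Lemma~\ref{l:surge} gives $S_j(E)\leq S_j([s,t_2])\leq Q_j$. Therefore,
\[
G\leq S(E)\leq\sum_{j\in\mathcal I\setminus\{i\}}Q_j\leq\sum_jQ_j-\max_jQ_j,
\]
which contradicts \eqref{e:budget}.

Thus, $\mathcal I=\emptyset$, and $S([t_0,\infty))=0$ for some $t_0$. Since $\beta>0$, Lemma~\ref{l:fall} shows that every chain has $x_i\geq\eta$ at some time after $t_0$. If $x_i(t)<\eta$ at a later time, we apply the same lemma from the last time before $t$ at which $x_i=\eta$. It gives $x_i(t)\geq\eta/(eM)=\eta_0$. Lemma~\ref{l:en} and \eqref{e:box} complete the proof.
\end{proof}

\subsection{Oscillation Above the Threshold}
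We say that chain $i$ \emph{$\epsilon$-oscillates} along a trajectory if
\[
\liminf_{t\to\infty}x_i(t)\leq N^{\epsilon-1},\qquad\limsup_{t\to\infty}x_i(t)\geq1-\epsilon .
\]
This property becomes stronger as $\epsilon$ decreases. Let $\mathcal P=\{i:a_i>0\}$.

In this subsection, time is measured in units of $\log N$, so the delay bounds become $d_i/\log N$. All histories are constant and interior. Put
\[
y_i(t)=\frac{\log x_i(0)}{\log N}+\int_0^{t}\hat u_i,\quad Z=\max_iy_i,\quad z_i=Z-y_i,
\]
with $y_i(t)=y_i(0)$ for $t<0$. We call $z_i$ the \emph{depth} of chain $i$, and $\dot y_i=\hat u_i$ its \emph{speed}. The functions $y_i$ and $Z$ are nondecreasing. By \eqref{e:dyn}, $x_i=N^{y_i}/\sum_jN^{y_j}$, so
\[
N^{-z_i}/M\leq x_i\leq N^{-z_i}.
\]
We write $u_i$ for the current payoff $u_i(x_i(t))$. For fixed $\epsilon\in(0,1)$ and large $N$, (A1), (A2) and \eqref{e:W}, the latter two with $\epsilon/2$, give
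\begin{equation}\label{e:relay}
\begin{aligned}
&0\leq u_i\leq\Delta_i+\epsilon&&\text{always},\\
&u_i\leq\epsilon&&\text{if }z_i\leq1-\epsilon,\\
&u_i\geq\Delta_i-\epsilon&&\text{if }z_i\geq1+\epsilon .
\end{aligned}
\end{equation}
In the proofs below, we first take $\epsilon$ small and then $N$ large. Constants, including those in $O(\cdot)$, do not depend on $\epsilon$, $N$ or time.

\begin{proposition}\label{p:osc}
Suppose that $R>1$, and fix $\epsilon\in(0,1)$. For all large $N$, there is a trajectory with a constant interior history along which every chain in $\mathcal P$ $\epsilon$-oscillates. Its reports only alternate between following the current payoff and holding the latest value.
\end{proposition}
\begin{proof}
For $i\in\mathcal P$, choose pairwise distinct $v_i\in(0,\Delta_i)$ and numbers $\sigma_i\in(0,\delta_i)$ such that
\[
b_i:=v_i\sigma_i-1>0,\qquad\sum_{j\in\mathcal P\setminus\{i\}}b_j>1 .
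\]
This is possible because $R>1$. Put $\nu=\frac12\min_iv_i$. We may assume that $\epsilon<\nu$ and $v_i<\Delta_i-\epsilon$.

\emph{Step 1: the reports.} Chains outside $\mathcal P$ report their current payoffs. The chains in $\mathcal P$ pass a token in a fixed cyclic order. A chain $i\in\mathcal P$ without the token is in one of two modes.
\begin{itemize}
\item In mode L, it reports $\min\{u_i,\nu\}$. It switches to H when $u_i$ rises to $v_i$.
\item In mode H, it reports $\max\{u_i,v_i\}$. It switches to L when $u_i$ falls to $\nu$.
\end{itemize}
The token holder $j$ reports its current payoff until the first time $t_0$ at which $u_j=v_j$. From then on it reports $v_j$. Put $t_1=t_0+\sigma_j$. At the first time $t\geq t_1$ at which its successor $i$ has $u_i\geq v_i$, chain $j$ passes the token and enters mode L. We call the period for which $j$ holds the token a \emph{phase}.

Initially, the last chain in the order has depth $0$ and mode L. All other chains have depth $2$. The first chain holds the token, and the remaining chains of $\mathcal P$ have mode H. Between switches, the system is a Lipschitz ordinary differential equation. Switches cannot accumulate, since payoffs must cross $[\nu,v_i]$ between mode switches and a phase of $j$ lasts at least $\sigma_j$.

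A chain without the token has speed at most $\epsilon$ whenever its depth is at most $1-\epsilon$. Suppose that $i$ has no token on $[s,t]$. By considering the last time in $[s,t]$, if any, at which $z_i\geq1-\epsilon$, we obtain
\begin{multline}\label{e:depth}
z_i(t)\geq\min\{z_i(s)+Z(t)-Z(s),\,1-\epsilon\}\\-\epsilon(t-s).
\end{multline}

\emph{Step 2: the phases.} Put $\bar z=3+\sum_ib_i$ and $C_0=\bar z/\nu+\max_i\sigma_i+1$. We show by induction that each phase, say of chain $j$, starts with $z_j\leq\bar z$, lasts at most $C_0$, raises $Z$ by $b_j+O(\epsilon)$, and ends with $z_j=0$.

As long as $z_j>0$, we have $\dot Z\leq\epsilon$. Before $t_0$ we have $u_j\geq v_j$, so $z_j>1-\epsilon$ and $\dot z_j\leq-\nu$. Hence, $t_0$ arrives within time $\bar z/\nu$. By \eqref{e:relay}, $|z_j(t_0)-1|<\epsilon$. Chain $j$ then has speed $v_j$. It reaches depth $0$ at time $t_0+1/v_j+O(\epsilon)<t_1$ and stays there for the rest of the phase. Thus, the phase has two \emph{stages}, with $0\leq\dot Z\leq\epsilon$ in the first and $\dot Z=v_j$ in the second. The lengths of both are bounded below by a positive constant. By time $t_1$, $Z$ has risen by $b_j+O(\epsilon)$.

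Let $i$ be the successor of $j$. Let $s$ be the end of the previous phase of $i$, or $0$ if there is none. Then $t_1-s\leq MC_0$. Either $z_i(s)=2$, or every other chain of $\mathcal P$ has held the token since $s$, in which case $Z(t_1)-Z(s)>1$. By \eqref{e:depth},
\[
z_i(t_1)\geq1-(1+MC_0)\epsilon .
\]
While the phase continues beyond $t_1$, we have $u_i<v_i$, and so $z_i<1+\epsilon$. In mode H, we also have $z_i>1-\epsilon$ and $\dot z_i=v_j-v_i\neq0$. This can last only $O(\epsilon)$. In mode L, we have $\dot z_i\geq v_j-\nu\geq\nu$, which can also last only $O(\epsilon)$. Leaving mode L ends the phase. Hence, the phase ends at time $t_1+O(\epsilon)$, and then $z_i\leq2+\sum_kb_k+O(\epsilon)\leq\bar z$. This completes the induction.

\emph{Step 3: the age of the reports.} The token holder keeps its payoff from time $t_0$ for a time $\sigma_j+O(\epsilon)<d_j/\log N$.

A chain $i$ without the token departs from its current payoff only on maximal intervals on which $\nu<u_i<v_i$. On such an interval, its report is the constant $\nu$ or $v_i$, equal to its payoff at the left endpoint. Also, $|z_i-1|<\epsilon$ there. Within any one stage, $\dot z_i=\dot Z-\hat u_i$ has a fixed sign and is bounded away from zero, because $v_j\notin\{\nu,v_i\}$ for $j\neq i$. Hence, the interval spends time $O(\epsilon)$ in each stage. It therefore meets at most two stages, and has length $O(\epsilon)<d_i/\log N$. Thus, \eqref{e:rep} holds.

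Finally, $x_j\leq N^{\epsilon-1}$ at the start of every phase of $j$. At time $t_1$, \eqref{e:depth} applied from the start of the phase shows that all other depths are at least $\min\{b_j,1\}-O(\epsilon)$. Hence, $x_j(t_1)\geq1-\epsilon$ for large $N$.
\end{proof}

The varying delays above make the chains take turns. Under an additional condition, they take turns with constant delays.

\begin{proposition}\label{p:const}
Suppose that, after relabeling, $\mathcal P=\{1,\dots,m\}$ with $m\geq2$, that $d_1=\dots=d_m$, and that $\delta_k\Delta_k<1$ for $k\notin\mathcal P$. Put $A=\sum_ja_j$ and suppose, with indices modulo $m$, that
\begin{equation}\label{e:cyc}
A-a_j-a_{j+1}<1<A-a_j,\qquad j\in\mathcal P .
\end{equation}
Fix $\epsilon\in(0,1)$. For all large $N$, the system in which each chain $i$ has the constant delay $d_i$ has a trajectory, with a constant interior history, along which every chain in $\mathcal P$ $\epsilon$-oscillates.
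\end{proposition}
\begin{proof}
Put $\sigma=d_1/\log N$, and take $N$ so large that $|d_k/\log N-\delta_k|\leq\epsilon$ for all $k$. Call $t$ a \emph{$j$-start} if the following hold.
\begin{itemize}
\item[(i)] We have $z_j(t)=1+\epsilon$. On $[t-\sigma,t]$, we have $z_j\geq1+\epsilon$ and $z_k\leq1-\epsilon$ for $k\in\mathcal P\setminus\{j\}$.
\item[(ii)] For $k=j+2,\dots,j+m-1$, the gap $y_k(t)-y_{k-1}(t)$ is within $\sqrt\epsilon$ of $a_k$.
\end{itemize}
By \eqref{e:cyc}, there is a constant history for which $0$ is a $1$-start, the gaps in (ii) are exact, and the chains outside $\mathcal P$ have depth $2$. Steps 1 and 2 apply as long as no chain outside $\mathcal P$ has reached depth $0$. Step 3 shows that this never happens.

\emph{Step 1.} Shift time so that a given $j$-start is at $0$, and let $i=j+1$. On $[0,\sigma]$, chain $j$ has speed $\Delta_j+O(\epsilon)$, and the other chains of $\mathcal P$ have speed at most $\epsilon$. Hence, on this interval,
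\begin{align*}
z_j(t)&=(1-\Delta_jt)^++O(\epsilon),\\
z_k(t)&=z_k(0)+(\Delta_jt-1)^++O(\epsilon),\quad k\in\mathcal P\setminus\{j\},
\end{align*}
and $Z$ rises by $a_j+O(\epsilon)$. By (ii), $z_i$ goes from $A-a_i-a_j+O(\sqrt\epsilon)<1$ to $A-a_i+O(\sqrt\epsilon)>1$. Thus, $t_c=(2-z_i(0))/\Delta_j$ lies in $(1/\Delta_j,\sigma)$ and is bounded away from both endpoints. For a constant $C$,
\begin{align*}
z_j&\leq1-\epsilon&&\text{on }[C\epsilon,\sigma],\\
z_i&\leq1-\epsilon&&\text{on }[-\sigma,t_c-C\epsilon],\\
z_i&>1+\epsilon&&\text{on }[t_c+C\epsilon,\sigma].
\end{align*}
The chains in $\mathcal P\setminus\{i,j\}$ have depth at most $A-a_i-a_{i+1}+O(\sqrt\epsilon)$ on $[0,\sigma]$. By \eqref{e:cyc}, this is bounded away from $1$.

\emph{Step 2.} Let $t'$ be the first time after $\sigma$ at which $z_i=1+\epsilon$, and put $C_0=2\delta_1+2A/\min_k\Delta_k+1$. On $[\sigma,\min\{t',C_0\}]$, chain $i$ has positive depth. As long as the other chains of $\mathcal P$ keep depth at most $1-\epsilon$, their speeds are at most $\epsilon$, except for that of $j$ on $[\sigma,\sigma+C\epsilon]$. Hence, their coordinates $y_k$ and $Z$ change by $O(\epsilon)$. By continuity, the bound on their depths persists throughout this interval.

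Chain $i$ moves by only $O(\epsilon)$ up to time $t_c+\sigma+C\epsilon$, so $t'$ is later than that. From then until $t'$, its speed is at least $\Delta_i-\epsilon$, so $t'<C_0$. Since $t'-\sigma>t_c+C\epsilon$, condition (i) holds for $i$ at time $t'$.

If $m\geq3$, one new gap enters (ii), namely $y_j-y_{j-1}=a_j+O(\epsilon)$. The gaps that remain in (ii) have changed by $O(\epsilon)$. Each gap is used at fewer than $m$ consecutive starts, so its total error is $O(\epsilon)<\sqrt\epsilon$. Thus, $t'$ is an $i$-start. Starts therefore follow each other cyclically, at most $C_0$ apart, and $Z$ rises by $a_j+O(\epsilon)$ from a $j$-start to the next start.

\emph{Step 3.} Let $k\notin\mathcal P$. Let $t$ be a time with $z_k(t)<1-\epsilon$, before which no chain outside $\mathcal P$ has had depth $0$. Let $s$ be the last earlier time with $z_k(s)=1-\epsilon$. The speed of $k$ is at most $\Delta_k+\epsilon$ for a time $d_k/\log N$ after $s$, and at most $\epsilon$ from then until $t$. Hence,
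\[
z_k(t)\geq1-\delta_k\Delta_k-O(\epsilon)+\big[Z(t)-Z(s)-\epsilon(t-s)\big].
\]
Each full interval between consecutive starts contributes positively to the bracket, so the bracket is at least $-2C_0\epsilon$. Thus, $z_k$ is bounded below by a positive constant, and Steps 1 and 2 apply forever.

At each $j$-start, $x_j\leq N^{-1-\epsilon}$. At time $\sigma$ later, all other depths exceed a positive constant, so $x_j\geq1-\epsilon$ for large $N$.
\end{proof}

\subsection{The Stability Threshold}
We return to the time units of \eqref{e:dyn} and collect the results.

\begin{theorem}\label{t:main}
Let $M\geq2$ be fixed. Suppose that the payoffs satisfy (A1)--(A3), as they do in both regimes of Lemma~\ref{l:reg}, and that $d_i/\log N\to\delta_i\in[0,\infty)$. Put
\[
R=\sum_i(\delta_i\Delta_i-1)^+-\max_i(\delta_i\Delta_i-1)^+ .
\]
Fix $\epsilon\in(0,1)$. The following hold for all large $N$.
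\begin{enumerate}
\item The equilibrium $\bm x^*$ is locally asymptotically stable, and all other equilibria are unstable.
\item If $R<1$, then $\bm x^*$ is globally asymptotically stable.
\item If $R>1$, then $\bm x^*$ is not globally asymptotically stable. Along some eligible trajectory, every chain with $\delta_i\Delta_i>1$ $\epsilon$-oscillates.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1) follows from Lemmas~\ref{l:eq} and~\ref{l:en} and from \eqref{e:box}. Parts 2) and 3) are Propositions~\ref{p:conv} and~\ref{p:osc}.
\end{proof}

Define the \emph{delay margin} $d^*$ as the supremum of those $d$ for which $\bm x^*$ is globally asymptotically stable with $d_1=\dots=d_M=d$.

\begin{corollary}\label{c:margin}
Assume (A1)--(A3) with $\Delta_1\geq\dots\geq\Delta_M$. Then
\[
\lim_{N\to\infty}\frac{d^*}{\log N}=\kappa:=\min_{2\leq m\leq M}\frac{m}{\Delta_2+\dots+\Delta_m}.
\]
\end{corollary}
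\begin{proof}
If all $\delta_i$ equal $\delta$, then
\[
R=\max_{1\leq m\leq M}\Big(\delta\sum_{j=2}^m\Delta_j-(m-1)\Big).
\]
Hence, $R<1$ for $\delta<\kappa$, and $R>1$ for $\delta>\kappa$. Reducing $d$ only restricts the allowed reports, so the claim follows from Theorem~\ref{t:main}.
\end{proof}

\begin{corollary}\label{c:const}
In the setting of Corollary~\ref{c:margin}, suppose that $M=2$, or that $\Delta_3<\Delta_2/2$, or that all $\Delta_i$ are equal. For every $\delta>\kappa$ sufficiently close to $\kappa$, and all large $N$, the single constant delay $\delta\log N$ admits a nonconvergent eligible trajectory.

For arbitrary premiums, the same conclusion holds for every $\delta>2/\Delta_2$ if chains $1$ and $2$ have this constant delay and the others have none. Moreover, $2/\Delta_2<2\kappa$.
\end{corollary}
\begin{proof}
In the first two cases, $\kappa=2/\Delta_2$. Just above $\kappa$, we have $\mathcal P=\{1,2\}$, $a_1,a_2>1$, and $\delta\Delta_k<1$ for $k\geq3$. In the third case, $\kappa=M/((M-1)\Delta_1)$. Just above $\kappa$, the common value $a$ of the $a_i$ satisfies $(M-2)a<1<(M-1)a$. In the last setting, again $\mathcal P=\{1,2\}$ and $a_1,a_2>1$. Proposition~\ref{p:const} applies in all cases. Finally, $\kappa>1/\Delta_2$ by its definition.
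\end{proof}

\section{Performance Evaluation}
We evaluate the bounds for the example in~\cite{Ni}, where $(\alpha_1,\dots,\alpha_4)=(0.7,0.5,0.3,0.1)$, $h(x)=\log(1+x)$ and $\tau=0.01$. Theorem~\ref{t:all} gives global asymptotic stability whenever
\[
d_1<\tfrac1{36},\quad d_2<\tfrac1{26},\quad d_3<\tfrac1{16},\quad d_4<\tfrac16 .
\]
At $\bm x^*\approx[0.4225,0.3148,0.1975,0.0652]^\top$, we have $\max_ix_i^*|u_i'(x_i^*)|\approx1.88$. Hence, local asymptotic stability holds for $d\leq0.53$.

Now keep $\alpha_i$ and $h$ fixed and let $\tau=1/N\to0$. The three ratios in Corollary~\ref{c:margin} are $2/0.5$, $3/0.8$ and $4/0.9$. Undoing the change of time in regime 2, we obtain
\[
d^*=(3.75+o(1))\,\tau\log(1/\tau).
\]
This is an asymptotic formula, and we do not claim it as a numerical bound at $\tau=0.01$. The constant does not depend on $h$ or on the largest reward. Just above the margin, the oscillation of Proposition~\ref{p:osc} is driven by the first three chains. Meanwhile, $x_i^*\geq\gamma/M$ by \eqref{e:box}, so the local delay bound in Theorem~\ref{t:all} stays bounded away from zero.

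Theorem~\ref{t:main} also shows how slow chains interact. If only one chain has $\delta_i\Delta_i>1$, then $R=0$, however large its $\delta_i$ is. If exactly $m\geq2$ chains have $\delta_i\Delta_i>1$ and these products are equal, the threshold is at $\delta_i\Delta_i=m/(m-1)$.

\section{Conclusion}
We have studied the blockchain selection game of Ni \emph{et al.} when payoffs are observed with chain-dependent, time-varying delays. Their candidate equilibrium is globally asymptotically stable under an explicit delay bound for all parameters. For a fixed number of chains and a large population, under (A1)--(A3), global stability holds when $R<1$ and fails when $R>1$, while local stability holds on both sides. The critical case $R=1$ remains open, as does the exact margin for constant delays with arbitrary premiums. All results concern the deterministic continuum model. Since the oscillations repeatedly bring chains close to empty, it would be useful to find the corresponding extinction probabilities for finitely many processors.

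\begin{thebibliography}{13}
\bibitem{Luu}
L.~Luu, V.~Narayanan, C.~Zheng, K.~Baweja, S.~Gilbert, and P.~Saxena, ``A secure sharding protocol for open blockchains,'' in \emph{Proc. ACM CCS}, 2016, pp. 17--30.

\bibitem{Ni}
Z.~Ni, W.~Wang, D.~I. Kim, P.~Wang, and D.~Niyato, ``Evolutionary game for consensus provision in permissionless blockchain networks with shards,'' arXiv:1811.06667, 2018.

\bibitem{Sandholm}
W.~H. Sandholm, ``Potential games with continuous player sets,'' \emph{J. Econ. Theory}, vol.~97, no.~1, pp. 81--108, 2001.

\bibitem{Zino}
L.~Zino, G.~Como, and F.~Fagnani, ``On imitation dynamics in potential population games,'' arXiv:1709.04748, 2017.

\bibitem{Tao}
Y.~Tao and Z.~Wang, ``Effect of time delay and evolutionarily stable strategy,'' \emph{J. Theor. Biol.}, vol.~187, pp. 111--116, 1997.

\bibitem{Alboszta}
J.~Alboszta and J.~Mi\k{e}kisz, ``Stability of evolutionarily stable strategies in discrete replicator dynamics with time delay,'' \emph{J. Theor. Biol.}, vol.~231, pp. 175--179, 2004.

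\bibitem{Obando}
G.~Obando, J.~I. Poveda, and N.~Quijano, ``Replicator dynamics under perturbations and time delays,'' \emph{Math. Control Signals Syst.}, vol.~28, 2016, doi:10.1007/s00498-016-0170-9.

\bibitem{Park}
S.~Park and N.~E. Leonard, ``Learning with delayed payoffs in population games using Kullback-Leibler divergence regularization,'' arXiv:2306.07535, 2023.

\bibitem{Fischer}
S.~Fischer and B.~V\"ocking, ``Adaptive routing with stale information,'' \emph{Theor. Comput. Sci.}, vol.~410, pp. 3357--3371, 2009.

\bibitem{Akin}
E.~Akin, \emph{The Geometry of Population Genetics}. Springer, 1979.

\bibitem{Hale}
J.~K. Hale and S.~M. Verduyn~Lunel, \emph{Introduction to Functional Differential Equations}. Springer, 1993.

\bibitem{Walther}
H.-O. Walther, ``Contracting return maps for monotone delayed feedback,'' \emph{Discrete Contin. Dyn. Syst.}, vol.~7, pp. 259--274, 2001.

\bibitem{Newman}
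D.~J. Newman and L.~Shepp, ``The double dixie cup problem,'' \emph{Amer. Math. Monthly}, vol.~67, no.~1, pp. 58--61, 1960.
\end{thebibliography}

\end{document}
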